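# LARGE DEVIATIONS FOR STABLE MARKOV CHAINS AND LEAST SQUARES ESTIMATORS WITH NON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We establish large deviations principles for

1) additive functionals of polynomial growth of a contracting Markov chain, including functionals with only some exponential moments, or none;

2) the empirical covariance and the least squares estimator (LSE) of a stable autoregressive model of any order and dimension, driven by a white noise which need not be Gaussian.

The rate function adds to the Donsker–Varadhan entropy the cost of two bursts, one at each end of the sample. The bursts require a regular tail, and this requirement is real. For rotation invariant noises with a density comparable to Gaussian ones, the LSE satisfies a large deviations principle if and only if $t^{-2}\log\mathbb P[|\epsilon|>t]$ converges.

**Keywords:** Large deviations, Markov chains, autoregressive models, least squares, sub-Gaussian noise.

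**AMS Subject Classification:** 60F10; 60J05; 62M10.

## 1 Introduction

- Worms [Wor99] proved a moderate deviations principle for the LSE of a stable vector autoregression with "generalized Gaussian" (that is, sub-Gaussian) noise. He offered it as a substitute for a large deviations principle (LDP). The LDP was then known only for the scalar, first order, Gaussian model [BerGamRou97], and he left open whether it extends to higher order and dimension.

  We answer this question without assuming the white noise to be Gaussian (Section **3**). If the noise has a regular tail and charges no hyperplane, the LDP holds in every order and dimension (Theorem 2). It also holds, at a slower speed, for heavier noises such as the Laplace one. Without regularity of the tail the LDP can fail, and Theorem 3 gives a necessary and sufficient condition for a large class of noises. In particular, there is a smooth, uniformly log-concave noise for which no stable model, started from a fixed state, has an LSE satisfying a LDP of speed $n$.

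- The difficulty is that a quadratic function of a sub-Gaussian chain has only some exponential moments, so that a few observations can move an empirical mean. We treat this situation for general contracting chains, with no irreducibility assumption (Theorem 1, Section **2**). The proofs are in Sections **4** to **6**.

**Notations:**

∗ $\mathcal C$ is a constant which may change from line to line and depends only on the model; $\mathcal C_R$ may also depend on $R$. We write $x_k^{(p)}=(x_k^t,\dots,x_{k-p+1}^t)^t$. The largest lower semicontinuous minorant of a function $f$ is $\operatorname{lsc}f$.

∗ $H(Q|P)$ is the relative entropy. For every event $A$,
$$Q(A)\log(1/P(A))\le H(Q|P)+\log 2.\tag{1}$$

∗ Rate functions have compact level sets. We use three standard facts in finite dimension [DemZei, Sections 1.2 and 4.1]. The rate function of a LDP is unique. For an exponentially tight sequence, the LDP follows from the bounds on small balls. An exponentially tight sequence has a subsequence which satisfies a LDP.

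## 2 Statement of the results for stable Markov chains

### 2.1 Introduction

**a) Functionals with all exponential moments.** The Donsker–Varadhan theory [DonVar76], [DonVar83] extends to unbounded functionals which are negligible with respect to a Lyapunov drift; see [GulLipLot94], [KonMey05], [FerSto20]. For an autoregression with $\mathbb E\exp\tau|\epsilon|^\gamma<\infty$, this allows growth of order strictly less than $\gamma$, as in [Wor99, Proposition 1]. For arbitrary functionals of irreducible chains, Ney and Nummelin [NeyNum87] obtain large deviations when the final state is confined to a suitable set.

**b) Faster growth.** At the critical order of growth the final state cannot be ignored. This is known for real quadratic functionals of Gaussian chains [BerGamRou97], [ZamSem22], and in statistical physics [ZonCoh03]. Ge [Ge26] treats one particular critical functional, the entropy production of a diffusion. Beyond the critical order, deviations come from a few large variables. See [Nag69] and [GanProTuc26] for independent sums, [Aug17] for functionals of product measures with Weibull-type densities, and [BazBlaLaeZwa22] for a class of diffusions.

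I know of no general LDP for vector functionals in the critical case, which is what least squares estimation requires. Theorem 1 covers the three regimes together.

### 2.2 Statement of the results

Let $(\epsilon_k)$ be i.i.d. in $\mathbb R^d$ with law $\nu$, independent of $Z_0\in\mathbb R^m$. Set
$$Z_k=F(Z_{k-1},\epsilon_k),\qquad S_n=\sum_{k=1}^n g(Z_k),$$
where $g:\mathbb R^m\to\mathbb R^q$. For some norm on $\mathbb R^m$ we assume:

**(L)** $|F(z,e)-F(z',e')|\le\alpha|z-z'|+\mathcal C|e-e'|$, with $0<\alpha<1$;

**(G)** $|g(z)-g(z')|\le\mathcal C|z-z'|^s(1+|z|+|z'|)^r$, with $0<s\le1$, $r\ge0$ and $\beta:=r+s\ge1$;

**(M)** $\mathbb E\exp\tau|\epsilon_1|^\gamma<\infty$ and $\mathbb E\exp\tau|Z_0|^\gamma<\infty$, for some $\tau>0$ and $0<\gamma\le\beta$.

Condition (G) defines the class $Li(r,s)$ of [Wor99]. Condition (L) holds for stable linear models, and for the Lipschitz models of order $p$ of [Wor99] when their factor $\sigma$ is constant. Let $\mu$ be the invariant law, and put
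$$t_n=n^{1/\beta},\qquad v_n=n^{\gamma/\beta}.$$

#### 2.2.1 The cost of the bulk

For a stationary law $Q$ on $(\mathbb R^d)^{\mathbb Z}$ with marginals $Q_N$, let
$$H(Q)=\lim_N N^{-1}H(Q_N|\nu^N)=\sup_N N^{-1}H(Q_N|\nu^N).$$
If $\gamma=\beta$, let $\mathcal Q$ be the set of ergodic $Q$ with $H(Q)<\infty$. If $\gamma<\beta$, let $\mathcal Q=\{\nu^{\mathbb Z}\}$.

By (M) and the variational formula for entropy, $E_Q|\epsilon_0|^\beta<\infty$ for $Q\in\mathcal Q$. Starting the recursion in the remote past therefore gives a stationary solution $Z^Q$ with a finite moment of order $\beta$. We set
$$m(Q)=E_Q\,g(Z_0^Q),\qquad I=\operatorname{lsc}\big(x\mapsto\inf\{H(Q):Q\in\mathcal Q,\ m(Q)=x\}\big).$$

#### 2.2.2 The cost of the two ends

Call an infinite set $\mathcal N\subset\mathbb N$ **regular** if the following hold along $\mathcal N$:

- $\epsilon_1/t_n$ and $Z_0/t_n$ satisfy LDPs of speed $(v_n)$, with rates $\psi$ and $\psi_0$;
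- $F_n(z,e)=F(t_nz,t_ne)/t_n$ and $g_n(z)=g(t_nz)/n$ converge locally uniformly, to $F_\infty$ and $g_\infty$.

By (M) and Ascoli's theorem, every infinite set contains a regular one.

Consider the trajectories $y_k=F_\infty(y_{k-1},w_k)$ with inputs $w_k\in\mathbb R^d$.

- An *initial arc* is a trajectory $(y_k)_{k\ge0}$ with finitely many nonzero inputs. Its cost is $\psi_0(y_0)+\sum\psi(w_k)$.
- A *terminal arc* is a finite trajectory $(y_k)_{0\le k\le b}$ with $y_0=0$. Its cost is $\sum\psi(w_k)$.

The *yield* of an arc is $\sum_{k\ge1}g_\infty(y_k)$. A **burst** $\omega$ is a pair formed by an initial arc and a terminal arc. We denote its total cost by $c(\omega)$ and its total yield by $Y(\omega)$, and set
$$V=\operatorname{lsc}\big(y\mapsto\inf\{c(\omega):Y(\omega)=y\}\big).$$

**Theorem 1** *Assume (L), (G) and (M). Along every regular set, $(S_n/n)$ satisfies the LDP with speed $(v_n)$ and rate*
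$$J(x)=\min_{y\in\mathbb R^q}\{I(x-y)+V(y)\}.\tag{2}$$
*The function $I$ is convex and does not depend on the regular set, and $J$ vanishes only at $\mu(g)$.*

*The whole sequence satisfies a LDP of speed $(v_n)$ if and only if $J$ is the same for all regular sets. This is so in particular when $\mathbb N$ is regular.*

<u>Remark 1:</u> Suppose that $\gamma=\beta$ and that (M) holds for every $\tau$. Then $\psi$ and $\psi_0$ are infinite off the origin, so $J=I$ and no regularity is needed. If $\gamma<\beta$, then $J=V(\cdot-\mu(g))$. In the remaining, critical, case the two terms compete.

## 3 Statement of the results on least squares estimation

### 3.1 Preliminary definitions

Consider the $\mathbb R^d$-valued model
$$X_k=A_1X_{k-1}+\dots+A_pX_{k-p}+\epsilon_k=\Theta X^{(p)}_{k-1}+\epsilon_k.$$
It is assumed stable: $\det(I_d-A_1z-\dots-A_pz^p)\neq0$ for $|z|\le1$. The noise is i.i.d., centered, has an invertible covariance, and is independent of $X_0^{(p)}$. We assume (M), for the noise and the initial state, with some $0<\gamma\le2$. The case $\gamma=2$ is Case 1 of [Wor99, Section 3.2.2].

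The chain $Z_k=X_k^{(p+1)}$, with $X_{-p}=0$, satisfies (L) for a suitable norm. The function $g(z)=zz^t$ satisfies (G) with $\beta=2$. Here $F_\infty=F$ and $g_\infty=g$, and $S_n/n$ is the empirical covariance
$$G_n=\frac1n\sum_{k=1}^nX_k^{(p+1)}(X_k^{(p+1)})^t.$$

For a symmetric matrix $G$ of order $d(p+1)$, we write:

- $C(G)$ for its lower right block of order $dp$;
- $D(G)$ for its upper right $d\times dp$ block;
- $\Delta(G)$ for its upper left block of order $dp$, minus $C(G)$.

The LSE is
$$\hat\Theta_n=D(G_n)\big(C(G_n)+\varrho\,I_{dp}/n\big)^{-1},$$
where $\varrho\ge0$ is fixed and a pseudo-inverse is used if necessary. The choice in [Wor99] is $\varrho=1$.

The regularity of $\mathbb N$ now reads:

**(T)** $\epsilon_1/\sqrt n$ and $X_0^{(p)}/\sqrt n$ satisfy LDPs of speed $n^{\gamma/2}$.

Deterministic and Gaussian initial states satisfy (T). The noise satisfies it in each of these cases:

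- it is bounded;
- it has a density $e^{-U}$ such that $t^{-\gamma}U(tw)$ converges, uniformly on $|w|=1$, to a positive continuous function;
- $d=1$ and both $t^{-\gamma}\log\mathbb P[\pm\epsilon_1>t]$ converge in $[-\infty,0)$.

### 3.2 LDP for least squares estimators

The LDPs for autoregressive estimators that I know of are for Gaussian noise, notably [BerGamRou97], [Ber01] and [KarLopLop21]. For the scalar Ornstein–Uhlenbeck process, Bercu and Richou [BerRic16] obtain the LDP by contraction from a joint LDP which records the final state. We follow the same route.

**Theorem 2** *Assume (T), and let the speed be $n^{\gamma/2}$.*

*a) $(G_n)$ satisfies the LDP with the rate $J$ of (2).*

*b) Suppose that $\nu$ charges no affine hyperplane, or that $\gamma<2$. Then $(\hat\Theta_n)$ satisfies the LDP with rate*
$$J_{LS}(\vartheta)=\inf\{J(G):\ C(G)\text{ invertible},\ D(G)=\vartheta\,C(G)\},$$
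*which vanishes only at $\Theta$.*

*c) Without the assumption in b), the lower bound holds with $J_{LS}$ and the upper bound with $\min(J_{LS},h)$, where $h=\inf\{J(G):\det C(G)=0\}>0$.*

*Without (T), these statements hold along every regular set.*

The bursts can be eliminated from the formula when the tail is of Gaussian type. An example is the sum of a Gaussian vector and an independent bounded vector.

**Corollary 1** *Let $\gamma=2$, let the initial state be deterministic, and assume (T) with $\psi(w)=w^tWw$. Put $L=[I_d\ \ {-\Theta}]$. If $\Delta(G)=zz^t$ for some $z\in\mathbb R^{dp}$, then $J(G)$ is the value of the convex program*
$$J(G)=\min_{T\le G}\big\{I(T)+\operatorname{Tr}\big(WL(G-T)L^t\big)\big\}.$$
*Otherwise $J(G)=\infty$.*

<u>Remark 2:</u> Every $z$ occurs for some $G$ with $J(G)<\infty$. So for $dp\ge2$ the rank one constraint makes this rate function non-convex, and it is not a Legendre transform. The difficulty in higher order therefore goes beyond the lack of steepness met in [BerGamRou97].

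### 3.3 Necessity of a regular tail

**Theorem 3** *Let the initial state be deterministic.*

*a) Let $\gamma=2$. Suppose that the noise has a density $\phi$ which is rotation invariant (even, if $d=1$), bounded, continuous at $0$, and such that $\phi(x)\ge\exp(-\mathcal C(1+|x|^2))$. Then, whatever the order $p$ and the stable matrix $\Theta$, the sequence $(\hat\Theta_n)$ satisfies a LDP of speed $n$ if and only if*
$$\lim_{t\to\infty}t^{-2}\log\mathbb P[|\epsilon_1|>t]\quad\text{exists.}\tag{3}$$

*b) Let the noise be symmetric, $0<\gamma\le2$, and $A_p=0$ (the fitted order exceeds the true one). Then $(G_n)$ satisfies a LDP of speed $n^{\gamma/2}$ if and only if (T) holds.*

<u>Remark 3:</u> Take $\phi\propto e^{-U(|x|)}$ with $U(t)=t^2(1+a\sin\log(1+t^2))$. For small $a>0$ this density is smooth and uniformly log-concave, and the moderate deviations principle of [Wor99] applies. But $-\log\mathbb P[|\epsilon_1|>t]\sim U(t)$, so (3) fails and the LSE has no LDP of speed $n$.

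## 4 Proof of theorem 1

We work along a regular set. After translating the state by the fixed point of $F(\cdot,0)$ and subtracting a constant from $g$, we may assume $F(0,0)=0$ and $g(0)=0$. This leaves $F_\infty,g_\infty,\psi,\psi_0$ unchanged, and (M) holds with a smaller $\tau$.

### 4.1 Preliminary calculations

For $z\in\mathbb R^m$ and a word $e\in(\mathbb R^d)^N$, let $z_k(z,e)$ be the trajectory of $F$ from $z$ with inputs $e$. Put
$$S(z,e)=\sum_{k=1}^Ng(z_k(z,e)),\qquad\|z,e\|=\Big(|z|^\beta+\sum_k|e_k|^\beta\Big)^{1/\beta},\qquad\|e\|=\|0,e\|.$$

**Lemma 1**

*1. $\sum_k|z_k(z,e)-z_k(z',e')|^\beta\le\mathcal C\|z-z',e-e'\|^\beta$.*

*2. $|S(z,e)-S(z',e')|\le\mathcal C\|z-z',e-e'\|^s\,(N^{1/\beta}+\|z,e\|+\|z',e'\|)^r$.*

*3. If $e$ is the concatenation of $e^1,\dots,e^M$, then*
$$\Big|S(z,e)-S(z,e^1)-\sum_{j=2}^MS(0,e^j)\Big|\le\mathcal C\Big(\sum_{j<M}|\zeta_j|^\beta\Big)^{s/\beta}(N^{1/\beta}+\|z,e\|)^r.$$
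*Here the $\zeta_j$ may be taken to be either the states of the true trajectory at the ends of the words $e^j$, or the final states of the separate pieces.*

*Proof:* By (L), the distance at time $k$ is at most $\alpha^k|z-z'|+\mathcal C\sum_{j\le k}\alpha^{k-j}|e_j-e'_j|$. Young's convolution inequality gives 1. Then (G) and Hölder's inequality give 2.

For 3, compare the true trajectory with the one which is reset to $0$ at the end of each word. With the first choice of the $\zeta_j$, part 1 applied to each word bounds their $\ell^\beta$ distance by $\mathcal C(\sum|\zeta_j|^\beta)^{1/\beta}$. With the second choice, the distance contracts by $\alpha$ at each step and increases by at most $|\zeta_j|$ at the $j$-th reset, so Young's inequality gives the same bound. Both trajectories have $\ell^\beta$ norm at most $\mathcal C\|z,e\|$, and Hölder's inequality concludes. □

The map $F_\infty$ satisfies (L), and $|g_\infty(z)|\le\mathcal C|z|^\beta$. By (M), $\psi$ and $\psi_0$ are at least $\tau|\cdot|^\gamma$; both vanish at $0$. Part 1 of the lemma, applied to $F_\infty$, thus gives
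$$|Y(\omega)|\le\mathcal C\,c(\omega)^{\beta/\gamma}.\tag{4}$$
Hence $V$ has compact level sets and vanishes only at $0$. Extracting convergent yields from minimizing sequences, we see that the minimum in (2) is attained and that
$$J=\operatorname{lsc}\big(x\mapsto\inf\{H(Q)+c(\omega):Q\in\mathcal Q,\ m(Q)+Y(\omega)=x\}\big).\tag{5}$$

**Words which end near the origin.** Define
$$E_N(x,\eta,R)=\big\{e\in(\mathbb R^d)^N:\ \|e\|^\beta\le RN,\ \ |z_N(0,e)|\le\eta N^{1/\beta},\ \ |S(0,e)/N-x|\le\eta\big\}.$$

**Lemma 2** *Let $0<\eta\le1$.*

*1. If $Q\in\mathcal Q$ and $R>E_Q|\epsilon_0|^\beta$, then $\liminf_N v_N^{-1}\log\nu^N(E_N(m(Q),\eta,R))\ge-H(Q)$.*

*2. Let $\gamma=\beta$ and $E=E_N(x,\eta,R)$, with $\nu^N(E)>0$. There is $Q\in\mathcal Q$ such that $H(Q)\le-N^{-1}\log\nu^N(E)$ and $|m(Q)-x|\le\mathcal C_R\eta^s$.*

*Proof:* 1. By the ergodic theorem and Lemma 1, we have $Q$-a.s.
$$S(0,(\epsilon_1,\dots,\epsilon_N))/N\to m(Q),\qquad N^{-1}\sum_{k\le N}|\epsilon_k|^\beta\to E_Q|\epsilon_0|^\beta.\tag{6}$$
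The final states are bounded in $L^\beta(Q)$. So $Q_N(E_N)\to1$, and (1) gives the claim.

2. We use the classical block construction of ergodic laws (compare [FolOre88]). Let $Q'$ be the law of a two-sided concatenation of independent words with law $\nu^N(\cdot\,|E)$. Let $Q$ be the average of its $N$ shifts. Then $Q$ is stationary. It is ergodic because a shift invariant set has $Q'$-measure $0$ or $1$.

A window of length $\ell$ meets at most $\ell/N+2$ words, each of relative entropy $-\log\nu^N(E)$. Convexity of the entropy gives the bound on $H(Q)$.

By part 3 of Lemma 1, a concatenation $e$ of $M$ words of $E$ satisfies $|S(0,e)/(MN)-x|\le\eta+\mathcal C_R\eta^s$. Since $Q'\ll Q$, relation (6) holds $Q'$-a.s., and we let $M\to\infty$. □

**Convexity of $I$.** Only the case $\gamma=\beta$ needs proof. Let $Q,\tilde Q\in\mathcal Q$, and let $x$ be the midpoint of $m(Q)$ and $m(\tilde Q)$. By Lemma 1,
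$$E_N(m(Q),\eta,R)\times E_N(m(\tilde Q),\eta,R)\subset E_{2N}(x,\mathcal C_R\eta^s,R).$$
Apply both parts of Lemma 2 and let $\eta\to0$. This gives $I(x)\le(H(Q)+H(\tilde Q))/2$. Thus $I$ is midpoint convex and lower semicontinuous, hence convex.

**Splitting the sample.** Given integers $a,b$, cut $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ into a head of length $a$, a middle of length $N=n-a-b$, and a tail of length $b$. Set
$$W_n=t_n^{-1}(Z_0,\text{head},\text{tail})\in\mathbb R^m\times(\mathbb R^d)^{a+b}.$$
A point $\omega$ of this space encodes a burst. The vector $W_n$ is independent of the middle, and satisfies the LDP of speed $(v_n)$ with rate $c$.

Let $(y_k)$ be the initial arc of $\omega$. Its yield after time $a$ is at most $\mathcal C|y_a|^\beta$ in norm. Fix $\eta>0$. Since $F_n$ and $g_n$ converge locally uniformly, for every small enough ball $B_\omega$ centered at $\omega$ and all large $n$, the event $W_n\in B_\omega$ implies
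$$\Big|\frac{Z_a}{t_n}-y_a\Big|\le\eta,\qquad\Big|\frac{S(Z_0,\text{head})+S(0,\text{tail})}n-Y(\omega)\Big|\le\eta+\mathcal C|y_a|^\beta.\tag{7}$$

### 4.2 The lower bound

Fix $Q\in\mathcal Q$, a burst $\omega$, and $R>E_Q|\epsilon_0|^\beta$. Given $0<\eta\le1$, choose $a$ beyond the last nonzero input of the initial arc, and so large that $|y_a|\le\eta$. Let $b$ be the length of the terminal arc. Consider the event
$$\{W_n\in B_\omega\}\cap\{\text{middle}\in E_N(m(Q),\eta,R)\}.$$

By (7) and part 3 of Lemma 1 (final states of the pieces), on this event
$$|S_n/n-m(Q)-Y(\omega)|=O(\eta^s)$$
for large $n$, with a constant depending on $Q,R,\omega$ but not on $\eta$. By independence and Lemma 2, its probability is at least $\exp(-v_n(c(\omega)+H(Q)+o(1)))$. In view of (5), this proves the lower bound.

### 4.3 The upper bound when $\gamma=\beta$

Fix $x$ and a finite $\lambda$ with $0<\lambda<J(x)$. By (5), there is $\rho>0$ such that
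$$|m(Q)+Y(\omega)-x|<\rho\ \Longrightarrow\ H(Q)+c(\omega)>\lambda.\tag{8}$$

By (M), $\mathbb P[\|Z_0,\epsilon\|^\beta>Rn]\le e^{n(\mathcal C-\tau R)}$. With part 2 of Lemma 1, this gives exponential tightness. Fix $R$ so that this probability is at most $e^{-\lambda n}$. For small $\eta$, let
$$\mathcal A_n=\{|S_n/n-x|\le\eta,\ \|Z_0,\epsilon\|^\beta\le Rn\}.$$

- **The chain is small near each end of the sample.** On $\mathcal A_n$ we have $\sum|Z_k|^\beta\le\mathcal CRn$. So at most $K=\lfloor\mathcal CR\eta^{-\beta}\rfloor$ states exceed $\eta t_n$ in norm. Therefore $\mathcal A_n$ is covered by the events
$$\mathcal A_n^{a,b}=\mathcal A_n\cap\{|Z_a|\le\eta t_n,\ |Z_{n-b}|\le\eta t_n\},\qquad1\le a,b\le K+1,$$
whose number does not depend on $n$.

- **Localization of the ends.** Fix $a,b$. On $\mathcal A_n$, the vector $W_n$ lies in a fixed compact set. Cover this set by finitely many balls $B_\omega$ which satisfy (7) and on whose closure $c\ge\min(c(\omega),\lambda)-\eta$. This is possible by lower semicontinuity.

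- **The middle.** Suppose that $n$ is large and $\mathcal A_n^{a,b}\cap\{W_n\in B_\omega\}$ occurs. Then $|y_a|\le2\eta$, and
$$|z_N(0,\text{middle})|\le|Z_{n-b}|+|Z_a|\le2\eta t_n.$$
By (7) and part 3 of Lemma 1 (true states), the middle belongs to
$$E=E_N(x-Y(\omega),\mathcal C_R\eta^s,2R).$$
If $\nu^N(E)>0$, Lemma 2 provides $Q\in\mathcal Q$ with $\nu^N(E)\le e^{-NH(Q)}$ and $|m(Q)+Y(\omega)-x|\le\mathcal C_R\eta^{s^2}$. The last quantity is less than $\rho$ when $\eta$ is small. So (8) yields
$$\nu^N(E)\le\exp(-N(\lambda-c(\omega))_+).$$

Now $W_n$ is independent of the middle, and $\min(c(\omega),\lambda)+(\lambda-c(\omega))_+=\lambda$. Summing over the finitely many $a,b$ and balls, we get, for all small $\eta$,
$$\limsup n^{-1}\log\mathbb P[|S_n/n-x|\le\eta]\le-\lambda+\eta.$$
This is the required bound on small balls.

### 4.4 The upper bound when $\gamma<\beta$

Fix $\lambda>0$ and $0<\delta<1$, and put $R=2\lambda/\tau$. Choose $M$ and $\eta$ such that
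$$\mathbb E\big[|\epsilon_1|^\beta e^{\tau|\epsilon_1|^\gamma/2};\,|\epsilon_1|>M\big]\le\delta^\beta/2,\qquad\tau\delta^\beta\eta^{\gamma-\beta}/4\ge\lambda.$$
Following Nagaev's truncation method [Nag69], write $\epsilon=\epsilon'+\epsilon''+\epsilon'''$. The three words retain the entries with norm in $[0,M]$, $(M,\eta t_n]$ and $(\eta t_n,\infty)$ respectively.

- **Small entries.** For words bounded by $M$, changing one entry changes $S(0,\cdot)$ by at most $\mathcal C_M\sum_k\alpha^{ks}$. Lemma 1 and Hölder's inequality give $|\mathbb ES(0,\epsilon')/n-\mu(g)|\le\mathcal C\delta^s$ for large $n$. By the bounded differences inequality, outside an event of probability exponentially small in $n$,
$$|S(0,\epsilon')/n-\mu(g)|\le\mathcal C\delta^s,\qquad\|\epsilon'\|^\beta\le\mathcal Cn.\tag{9}$$

- **Intermediate entries.** Let $u=\frac\tau2(\eta t_n)^{\gamma-\beta}$, so that $u|\epsilon_1''|^\beta\le\frac\tau2|\epsilon_1|^\gamma$. From $e^y\le1+ye^y$ we get $\mathbb E\exp(u|\epsilon''_1|^\beta)\le\exp(u\delta^\beta/2)$. Hence
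$$\mathbb P[\|\epsilon''\|>\delta t_n]\le e^{-un\delta^\beta/2}\le e^{-\lambda v_n}.\tag{10}$$

- **Large entries.** We have $\mathbb E\exp(\frac\tau2|\epsilon_1'''|^\gamma)\le1+\mathcal Ce^{-\tau\eta^\gamma v_n/2}$, and the $n$-th power of this bound tends to $1$. So, for large $n$,
$$\mathbb P\Big[|Z_0|^\gamma+\sum_k|\epsilon_k'''|^\gamma>Rv_n\Big]\le\mathcal Ce^{-\lambda v_n}.$$

Let $\Omega_n$ be the complement of these exceptional events; then $\mathbb P[\Omega_n^c]\le\mathcal Ce^{-\lambda v_n}$ for large $n$. On $\Omega_n$ there are at most $K=\lfloor R\eta^{-\gamma}\rfloor$ large entries, and $\|Z_0,\epsilon\|\le\mathcal C_Rt_n$. This proves exponential tightness. Moreover, by Lemma 1, deleting $\epsilon''$ changes $S_n/n$ by at most $\mathcal C_R\delta^s$.

**Small and large entries do not interact.** Let $\ell(k)$ be the time elapsed at $k$ since the last large entry, or since $0$ if there is none. On $\Omega_n$,
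$$|z_k(Z_0,\epsilon''')|+|z_k(Z_0,\epsilon'+\epsilon''')-z_k(0,\epsilon')|\le\mathcal C_Rt_n\alpha^{\ell(k)},$$
$$|z_k(0,\epsilon')|+|z_k(Z_0,\epsilon'+\epsilon''')-z_k(Z_0,\epsilon''')|\le\mathcal CM.$$
Consider the $k$-th term of $S(Z_0,\epsilon'+\epsilon''')-S(0,\epsilon')-S(Z_0,\epsilon''')$. By the second bound it is $O(t_n^r)$. By the first it is $o(1)$ when $\ell(k)>(\log n)^2$, which excludes only $O((\log n)^2)$ indices. Since $r<\beta$, the sum is $o(n)$. Thus, on $\Omega_n$ and for large $n$,
$$|S_n/n-\mu(g)-S(Z_0,\epsilon''')/n|\le\mathcal C_R\delta^s.\tag{11}$$

**The large entries form a burst.** Their positions $k_1<\dots<k_j$ can be chosen in at most $(n+1)^K=e^{o(v_n)}$ ways. For fixed positions, let $W_n=t_n^{-1}(Z_0,\epsilon_{k_1},\dots,\epsilon_{k_j})$. Its law does not depend on the positions, and it satisfies the LDP with rate
$$c(\xi)=\psi_0(z)+\sum_i\psi(w_i),\qquad\xi=(z,w_1,\dots,w_j).$$

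Let $(y_k)_{k\le n}$ be the trajectory of $F_\infty$ from $z$ with input $w_i$ at time $k_i$, and input $0$ at other times. If $W_n$ lies in a small enough ball $B_\xi$ and $n$ is large, then, uniformly in the positions,
$$\Big|S(Z_0,\epsilon''')/n-\sum_{k=1}^ng_\infty(y_k)\Big|\le\delta.\tag{12}$$
Indeed, the $k$-th terms of both sums are $O(\alpha^{s\ell(k)})$, and each value of $\ell(k)$ occurs at most $K+1$ times. So only a bounded number of terms matter. These terms are close because, by (L), the rescaled trajectories stay within $\mathcal C(|W_n-\xi|+\sup|F_n-F_\infty|)$ of each other, the supremum being over a fixed compact set.

Two consecutive points among $0,k_1,\dots,k_j,n+1$ are at least $n/(K+1)$ apart. Just before the second one, $y_k$ is exponentially small in $n$. Cut the trajectory there, continue the first part with zero inputs, and restart the second part from $0$. This gives a burst $\omega$ with cost $c(\xi)$ and yield $\sum_{k=1}^ng_\infty(y_k)+o(1)$, uniformly in the positions.

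Now let $\lambda<J(x)$ and take $\rho$ as in (8). For each $j\le K$, cover the compact range of $W_n$ on $\Omega_n$ by finitely many balls $B_\xi$, on whose closure $c\ge\min(c(\xi),\lambda)-\delta$. Suppose that $\Omega_n$ occurs, with $|S_n/n-x|\le\delta$ and $W_n\in B_\xi$. By (11) and (12),
$$|\mu(g)+Y(\omega)-x|\le\mathcal C_R\delta^s<\rho$$
for small $\delta$ and large $n$. Hence $c(\xi)>\lambda$. Summing over balls and positions, we obtain
$$\limsup v_n^{-1}\log\mathbb P[|S_n/n-x|\le\delta]\le-\lambda+\delta.$$

### 4.5 End of the proof

Clearly $J(\mu(g))=0$. By (4), it remains to see that $I$ has no other zero when $\gamma=\beta$. In that case (9) still holds. So does the first inequality of (10), with $u=\tau/2$ and $\epsilon''=\epsilon-\epsilon'$. By Lemma 1, $S(0,\epsilon)/n$ therefore converges to $\mu(g)$ in probability at an exponential rate. Part 1 of Lemma 2 then shows that $H(Q)$ is bounded away from $0$ when $m(Q)$ is bounded away from $\mu(g)$.

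The last assertion of the theorem follows from the uniqueness of rate functions, since every infinite set contains a regular one. □

## 5 Proof of theorem 2 and corollary 1

### 5.1 Proof of the theorem

Part a) is Theorem 1. The stationary covariance $C(\mu(g))$ is invertible, and $D(\mu(g))=\Theta C(\mu(g))$. Since $J$ has compact level sets and a single zero, we have $h>0$.

On the open set where $C(G)$ is invertible, the maps
$$\Phi_n(G)=D(G)(C(G)+\varrho I_{dp}/n)^{-1}$$
converge locally uniformly to $\Phi(G)=D(G)C(G)^{-1}$. This gives the lower bound.

Let $A$ be closed and $\lambda<\min(\inf_AJ_{LS},h)$. The compact set $\Phi(\{J\le\lambda\})$ does not meet $A$. So some open neighbourhood of $\{J\le\lambda\}$ is mapped outside $A$ by all $\Phi_n$ with $n$ large. The upper bound in c) follows.

Part b) follows from c) once we know that $h=\infty$. Yields are positive semidefinite, so by (5) it suffices to bound $C(m(Q))$ from below, uniformly over $H(Q)\le\lambda$. This is trivial when $\gamma<2$. Otherwise we use the next lemma.

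**Lemma 3** *Suppose that $\nu$ charges no affine hyperplane. For each $\lambda$ there is $\eta>0$ such that $C(m(Q))\ge\frac12\eta^2I_{dp}$ whenever $Q\in\mathcal Q$ and $H(Q)\le\lambda$.*

*Proof:* Let
$$\chi(\eta)=\sup_{|u|=1,\,a\in\mathbb R}\nu\{e:|\langle u,e\rangle-a|\le\eta\}.$$
Then $\chi(\eta)\to0$ as $\eta\to0$. Otherwise, slabs of vanishing width and of mass bounded below would accumulate on a hyperplane of positive mass.

Let $X$ be the stationary solution and $v\in\mathbb R^{dp}$ a unit vector. Then $\langle v,X_p^{(p)}\rangle$ is the sum of $\sum_{k=1}^p\langle u_k,\epsilon_k\rangle$ and a function of the past $(\epsilon_k)_{k\le0}$. The linear map $v\mapsto(u_k)$ is block triangular with identity diagonal blocks, up to the order of the blocks. So $\max|u_k|\ge1/\mathcal C$.

Let $P$ be the law of $(\epsilon_k)_{k\le p}$ under which the past has its $Q$-law and $(\epsilon_1,\dots,\epsilon_p)$ is independent of it, with law $\nu^p$. The event $A=\{|\langle v,X_p^{(p)}\rangle|\le\eta\}$ satisfies $P(A)\le\chi(\mathcal C\eta)$.

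The specific entropy $H(Q)$ is the mean relative entropy of one coordinate given the past [DonVar83]. By the chain rule, the $Q$-law of $(\epsilon_k)_{k\le p}$ has relative entropy $pH(Q)$ with respect to $P$. By (1),
$$Q(A)\le\frac{p\lambda+\log2}{\log(1/\chi(\mathcal C\eta))}\le\frac12$$
for small $\eta$, uniformly in $v$ and $Q$. Thus $E_Q\langle v,X_p^{(p)}\rangle^2\ge\eta^2/2$. □

### 5.2 Proof of the corollary

Let $\mathcal P$ be the closed set of matrices $P\ge0$ such that $\Delta(P)$ has the form $zz^t$. Arcs of finite cost start from $0$, and their inputs are $w_k=Ly_k$. So a burst of finite cost has its yield $P$ in $\mathcal P$, by telescoping, and its cost is $\operatorname{Tr}(WLPL^t)$.

We show that these yields are dense in $\mathcal P$. It will follow that $V(P)=\operatorname{Tr}(WLPL^t)$ on $\mathcal P$, and $V=\infty$ elsewhere. Since $I(T)<\infty$ implies $\Delta(T)=0$, the corollary is then a restatement of (2).

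We use a factorization familiar from [Ran96]. Write $P=MM^t$, with $M$ square and with block rows $M_0,\dots,M_p$. Let $M_+$ and $M_-$ consist of the first $p$ and the last $p$ block rows. As $M_+M_+^t=M_-M_-^t+zz^t$, we have $[M_-\ z]=[M_+\ 0]\,U$ for an orthogonal matrix $U$. Deleting the last row of $U$ leaves a matrix $[O\ v]$ such that
$$M_j=M_0O^j,\qquad OO^t+vv^t=\mathrm{Id}.$$

For any vector $\xi$, the states $y_k=MO^{N-k}\xi$, $0\le k\le N$, form a trajectory of the model for suitable inputs. Also, any state $y$ can be joined to $0$, in either direction, through $p+1$ states of norm at most $\mathcal C|y|$. Iterating $OO^t+vv^t=\mathrm{Id}$ gives
$$P=\sum_{k\ge0}MO^kvv^t(O^k)^tM^t+M\Pi M^t,\qquad\Pi=\lim_NO^N(O^N)^t=O\Pi O^t.$$

Since $O^Nv\to0$, the first term is a limit of yields of terminal arcs: take $\xi=v$. For the second term, let $\xi$ run over the columns of $(\Pi/N)^{1/2}$. The yields of these trajectories add up to $M\Pi M^t$, and all their states are $O(N^{-1/2})$. Joined end to end through $0$, they form an initial arc with yield $M\Pi M^t+O(1/N)$. □

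## 6 Proof of theorem 3

### 6.1 Proof of a)

If the limit in (3) exists, call it $-\kappa$. Our assumptions give $0<\kappa<\infty$. By rotation invariance, (T) holds with $\psi(w)=\kappa|w|^2$, and Theorem 2 applies.

Conversely, assume that $(\hat\Theta_n)$ satisfies a LDP. Then $J_{LS}$ is the same for all regular sets. It depends neither on $\varrho$ nor on the deterministic initial state, so we may take $\varrho=0$ and $X_0^{(p)}=0$. The estimator is then unchanged when $(\epsilon_1,\dots,\epsilon_n)$ is multiplied by a positive scalar.

We shall find a ball of matrices whose probability is essentially a moment of $|\epsilon_n|$, and compare with the Gaussian model. The superscript $\circ$ refers to the model with the same $\Theta$ and standard Gaussian noise, to which Theorem 2 also applies. We may assume $\tau\le1/4$.

- **Very explosive estimates force a large last innovation.** For $t\ge2$, let $M=t\operatorname{diag}(1,\dots,d)$ and
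$$\vartheta^*=[B_1\cdots B_p],\qquad B_j=M^{2-j}\Big(\sum_{i=0}^{p-1}M^{-2i}\Big)^{-1}.$$
Let $\mathcal U_\rho$ be the open ball of radius $\rho\le1$ around $\vartheta^*$, in operator norm. For a matrix in $\mathcal U_1$, the first block has singular values at least $3t/4-1$, and the other blocks have norm at most $2$.

  Put $\sigma^2=\sum_{k<n}|X_k|^2$. The fitted values are an orthogonal projection of the data. So, for large $t$, the event $\hat\Theta_n\in\mathcal U_1$ implies
$$\sigma^2+|X_n|^2\ \ge\ \sum_{k\le n}|\hat\Theta_nX^{(p)}_{k-1}|^2\ \ge\ (3t/4-2p)^2\sigma^2.$$
We also have $\sum_{k<n}|\epsilon_k|^2+|X_n-\epsilon_n|^2\le\mathcal C\sigma^2$. Given $\eta>0$, we can therefore fix $t$ so that, for all $n$,
$$\hat\Theta_n\in\mathcal U_1\ \Longrightarrow\ \sum_{k<n}|\epsilon_k|^2\le\eta|\epsilon_n|^2.\tag{13}$$

- **These estimates have a finite Gaussian cost.** Let $x_k=M^k(1,\dots,1)^t$ for $k\le0$, and
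$$P=\sum_{k\le0}x_k^{(p+1)}(x_k^{(p+1)})^t.$$
By Section **5.2**, $V^\circ(P)<\infty$.

  Let $Q$ be the ergodic law of the noise under which the $X_k$ are i.i.d. $\mathcal N(0,uI_d)$. Then $m(Q)=u\,\mathrm{Id}$. Given $X_0^{(p)}$, the map $(X_k)_{1\le k\le N}\mapsto(\epsilon_k)_{1\le k\le N}$ preserves volume, so $H^\circ(Q)<\infty$. Hence $J^\circ(P+u\,\mathrm{Id})<\infty$ for every $u>0$.

  As $u\to0$, $\Phi(P+u\,\mathrm{Id})$ tends to the solution of least Frobenius norm of the equations $x_k=\vartheta x^{(p)}_{k-1}$, $k\le0$. The $x_k$ span $\mathbb R^d$, so these equations read $\sum_j\vartheta_jM^{-j}=I_d$, where the $\vartheta_j$ are the blocks of $\vartheta$. That solution is $\vartheta^*$. Thus $\inf_{\mathcal U_\rho}J^\circ_{LS}<\infty$ for every $\rho>0$.

  Choose $\rho<1$ at which the monotone functions $\rho\mapsto\inf_{\mathcal U_\rho}J_{LS}$ and $\rho\mapsto\inf_{\mathcal U_\rho}J_{LS}^\circ$ are both continuous. Then $n^{-1}\log\mathbb P[\hat\Theta_n\in\mathcal U_\rho]$ has a limit in $[-\infty,0]$ for both noises, and the Gaussian limit is finite.

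- **Comparison with a moment.** Let $0<\delta\le\tau/2$. The assumptions on $\phi$ give
$$|\log\phi(x)-\log\phi(0)|\le\delta+\mathcal C_\delta|x|^2,$$
and the same holds for $\phi^\circ$. Take $\eta=\delta/\mathcal C_\delta$ in (13), and put $N=d(n-1)$.

  Given $\epsilon_n=e$, consider the set of $(\epsilon_k)_{k<n}$ for which $\hat\Theta_n\in\mathcal U_\rho$. By scale invariance its volume is $|e|^N\ell_n(e/|e|)$, for some function $\ell_n$ on the sphere. By (13), on this set $\prod_{k<n}\phi(\epsilon_k)$ lies between the two numbers $\phi(0)^{n-1}e^{\pm\delta(n+|e|^2)}$.

  Let $\bar\ell_n$ be the spherical mean of $\ell_n$; it does not depend on $\phi$. By rotation invariance, $\mathbb P[\hat\Theta_n\in\mathcal U_\rho]$ lies between the two numbers
$$\bar\ell_n\,\phi(0)^{n-1}e^{\pm\delta n}\,\mathbb E\big[|\epsilon_1|^Ne^{\pm\delta|\epsilon_1|^2}\big].$$
The lower bound on $\phi$ and (M) imply, for $N\ge1$,
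$$(N/\mathcal C)^{N/2}\le\mathbb E|\epsilon_1|^N\le\mathbb E\big[|\epsilon_1|^Ne^{\tau|\epsilon_1|^2/2}\big]\le(\mathcal CN)^{N/2}.\tag{14}$$
Apply Jensen's inequality under the law weighted by $|\epsilon_1|^N$. By (14), the factors $e^{\pm\delta|\epsilon_1|^2}$ change the logarithm of the moment by at most $\mathcal C\delta N$. Hence
$$\big|\log\mathbb P[\hat\Theta_n\in\mathcal U_\rho]-\log\bar\ell_n-(n-1)\log\phi(0)-\log\mathbb E|\epsilon_1|^N\big|\le\mathcal C\delta n.$$
Here $\bar\ell_n>0$ for large $n$, since the Gaussian limit is finite.

  Subtract the same estimate for the Gaussian noise. The sequence $n^{-1}\log(\mathbb E|\epsilon_1|^N/\mathbb E|\epsilon_1^\circ|^N)$, which is bounded by (14), then has upper and lower limits within $\mathcal C\delta$ of each other. As $\delta$ is arbitrary, it converges. By Stirling's formula and the monotonicity of $L^N$ norms, there is $a\in(0,\infty)$ such that
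$$(\mathbb E|\epsilon_1|^N)^{1/N}\sim a\sqrt N\qquad\text{as }N\to\infty\text{ in }\mathbb R.\tag{15}$$

- **From moments to the tail.** This step is a Tauberian theorem in the spirit of [Kas78], which we prove directly. Put $\kappa=1/(2ea^2)$. Let $\psi$ be the rate of $\epsilon_1/\sqrt n$ along any regular set; it is radial.

  Apply Varadhan's lemma to $\max(\lambda\log|w|,-R)$, the moment condition being supplied by (14), and let $R\to\infty$. By (15), for every $\lambda>0$,
$$\sup_w\{\lambda\log|w|-\psi(w)\}=\lambda\log(a\sqrt\lambda)=\max_{u>0}\{\lambda\log u-\kappa u^2\}.$$
The last maximum is attained only at $u^2=\lambda/2\kappa$. Taking $\lambda=2\kappa|w|^2$ shows that $\psi(w)\ge\kappa|w|^2$. The first supremum is therefore attained, necessarily at a point where $|w|^2=\lambda/2\kappa$ and $\psi(w)=\kappa|w|^2$.

  Since $\lambda$ is arbitrary, $\psi=\kappa|\cdot|^2$ for every regular set. Thus $n^{-1}\log\mathbb P[|\epsilon_1|>\sqrt n]\to-\kappa$, and (3) follows by monotonicity.

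### 6.2 Proof of b)

Sufficiency is Theorem 2. For necessity, telescoping gives
$$n\Delta(G_n)=X_n^{(p)}(X_n^{(p)})^t-X_0^{(p)}(X_0^{(p)})^t.$$
When $A_p=0$, the vector $\epsilon_n$ is a linear function of $X_n^{(p)}$. So $\epsilon_n\epsilon_n^t/n$ is a linear function of $G_n$, up to a deterministic $O(1/n)$.

If $(G_n)$ satisfies a LDP, then so does $(\epsilon_n\epsilon_n^t/n)$. Along any regular set, its rate at $ww^t$ is $\min(\psi(w),\psi(-w))$, which equals $\psi(w)$ by symmetry. Hence $\psi$ does not depend on the regular set, which is (T). □
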